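\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\pu}[1]{\mathbb{P}_u\left\{#1\right\}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oF}{\overline{F}}
\newcommand{\QED}{\hfill $\Box$}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}.}
\newcommand{\proofkorr}[1]{\medskip\noindent\textsc{Proof of Corollary} \ref{#1}.}

\begin{document}

\begin{center}
{\bf RANDOM SCALING OF GUMBEL RISKS VIA SLUTSKY'S LEMMA}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent
\textbf{Abstract.} Let $Y_1,Y_2$ be independent positive risks, where $Y_2$ has right endpoint 1 and $Y_1$ lies in the Gumbel max-domain of attraction with infinite right endpoint and a regularly varying scaling function. D\c{e}bicki, Farkas and Hashorva proved that $Y_1Y_2$ then lies in that domain, with the same scaling function. We obtain this theorem in a few lines from Slutsky's lemma, by measuring the excess of $Y_1$ over the random level $u/Y_2$. The argument needs only intermediate regular variation of the scaling function, and this condition is necessary if the conclusion is to hold for every such $Y_2$. We also give a short proof of their theorem on products of independent log-Weibullian or Weibullian risks.

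\bigskip

\noindent
\textit{Keywords and phrases}: random contraction; Gumbel max-domain of attraction; conditional excess; intermediate regular variation; Weibullian tails.
\end{quote}

\section{Introduction}

Throughout, $Y_1$ and $Y_2$ are independent positive random variables (rvs) with tails $\oF_i(u)=\pk{Y_i>u}$, and $X=Y_1Y_2$ is their product. All functions are taken to be measurable. We write $Y_1\in GMDA(a)$ if $Y_1$ has infinite right endpoint and belongs to the Gumbel max-domain of attraction with scaling function $a(\cdot)>0$, that is,
\begin{equation}\label{G}
\lim_{u\to\infty}\frac{\oF_1(u+ta(u))}{\oF_1(u)}=e^{-t},\qquad t\ge 0.
\end{equation}
The main theorem of D\c{e}bicki et al.\ (2013), their Theorem 1.1, states that \eqref{G} passes from $Y_1$ to $X$ whenever $Y_2$ has right endpoint 1 and $a(\cdot)$ is regularly varying at infinity with index $-\tau$, $\tau\ge-1$. The purpose of this note is to give a simpler proof.

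By the uniform convergence theorem (Bingham et al.\ (1987), Theorem 1.5.2), every positive regularly varying function $h$ satisfies
\begin{equation}\label{I}
\frac{h(v)}{h(u)}\to 1\qquad\text{as } u\to\infty \text{ and } \frac vu\to 1.
\end{equation}
Property \eqref{I} is known as intermediate regular variation, see Cline (1994). It is all that we need from $a(\cdot)$, so we state the theorem as follows.

\begin{theorem}\label{T1}
Let $Y_1\in GMDA(a)$ and let the right endpoint of $Y_2$ be 1. If $a(\cdot)$ is regularly varying at infinity, or more generally satisfies \eqref{I}, then $X\in GMDA(a)$.
\end{theorem}

The proof rests on the identity
\begin{equation}\label{key}
\frac{X-u}{a(u)}=T_uR_u,\qquad\text{where}\quad V_u=\frac{u}{Y_2},\quad T_u=\frac{Y_1-V_u}{a(V_u)},\quad R_u=Y_2\,\frac{a(V_u)}{a(u)}.
\end{equation}
The event $X>u$ says that $Y_1$ exceeds the independent level $V_u\ge u$. Given this event, $T_u$ is therefore asymptotically exponential by the very definition \eqref{G}, whatever the law of $Y_2$. Since $R_u$ tends to 1 in conditional probability, Slutsky's lemma applies.

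The proof of D\c{e}bicki et al.\ (2013), the only earlier one known to us in this generality, works with the integral of $\oF_1(u/s)$ against the law of $Y_2$. A preliminary lemma truncates the integral to $s\in[w,1]$, at both levels $u$ and $u+ta(u)$. Then \eqref{G} is upgraded to locally uniform convergence, the ratio of the integrands is shown to tend to $\exp(-t/s^{1+\tau})$ uniformly in $s$, and finally $w$ is sent to 1. Hashorva and Weng (2013) treat a Gaussian factor in the same way; for constant $a(\cdot)$ see also the appendix of Tang and Tsitsiashvili (2004). With \eqref{key} there are no truncated integrals, no uniformity in $t$, no $s$-dependent limit and no iterated limit, and the index $\tau$ plays no role. What we retain from these papers is the one-line estimate \eqref{conc} below.

Studying the two factors conditionally on a large product is an established idea, see Berman (1992), Foug\`eres and Soulier (2010) and Barbe and Seifert (2013). The last paper, which is the closest to our viewpoint, centers the unbounded factor at the deterministic level $u$ and imposes regular variation conditions on the bounded factor near its endpoint. Centering at $V_u$ makes such conditions unnecessary for our purpose.

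In Section 2 we turn to the second theorem of D\c{e}bicki et al.\ (2013), in which both factors are unbounded. Section 3 records two by-products of \eqref{key}, one of them a converse to Theorem \ref{T1}. All proofs are in Section 4.

\section{Log-Weibullian and Weibullian Factors}

Fix positive constants $p_i,L_i$, $i=1,2$. The rv $Y_i$ is called \emph{log-Weibullian} if
\begin{equation}\label{LW}
\log\oF_i(u)\sim -L_iu^{p_i},\qquad u\to\infty,
\end{equation}
and \emph{Weibullian} if
\begin{equation}\label{W}
\oF_i(u)\sim g_i(u)\exp(-L_iu^{p_i}),\qquad u\to\infty,
\end{equation}
with $g_i>0$ regularly varying at infinity. Here $\sim$ means that the ratio of the two sides tends to 1. Put
\[
p=\frac{p_1p_2}{p_1+p_2},\qquad A=\Bigl(\frac{p_1L_1}{p_2L_2}\Bigr)^{\frac1{p_1+p_2}},\qquad B=L_1A^{-p_1}+L_2A^{p_2},\qquad c_u=Au^{\frac{p_1}{p_1+p_2}},
\]
and
\[
\kappa=p_1L_1A^{-p_1}=p_2L_2A^{p_2}=(p_1L_1)^{\frac{p_2}{p_1+p_2}}(p_2L_2)^{\frac{p_1}{p_1+p_2}},\qquad D=\Bigl(\frac{2\pi\kappa}{p_1+p_2}\Bigr)^{1/2}.
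\]
The next statement is Theorem 2.1 of D\c{e}bicki et al.\ (2013), again with regular variation relaxed to \eqref{I}.

\begin{theorem}\label{T2}
(a) If \eqref{LW} holds for $i=1,2$, then $\log\pk{X>u}\sim-Bu^p$ as $u\to\infty$.\\
(b) If \eqref{W} holds for $i=1,2$, where $g_1,g_2$ are regularly varying at infinity or more generally satisfy \eqref{I}, then as $u\to\infty$
\begin{equation}\label{exact}
\pk{X>u}\sim Du^{p/2}g_1(u/c_u)g_2(c_u)\exp(-Bu^p)\sim Du^{p/2}\,\oF_1(u/c_u)\oF_2(c_u).
\end{equation}
\end{theorem}

Statement (b) is due to Arendarczyk and D\c{e}bicki (2011) when the $g_i$ are multiples of powers, and to Hashorva and Weng (2014) when they are regularly varying and ultimately monotone. The latter authors also remark that a condition similar to \eqref{I} suffices for their argument. D\c{e}bicki et al.\ (2013) prove (a) by cutting the range of $Y_1$ into unit intervals and two remainders. For (b) they replace each $Y_i$ by a product of two auxiliary rvs, and combine the power case with three other published results on products.

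Below, a single application of Markov's inequality gives the upper bound in (a) and also shows that $Y_2/c_u\to1$ given $X>u$. This lets us pull out $g_1$ and $g_2$ one at a time, and what is left is an explicit Laplace integral. No earlier result on products is used. Two of the ideas have precedents. Bounding a product by a sum of powers, as in Young's inequality, is a standard device, used for Weibull-like tails by Vladimirova et al.\ (2021). Exchanging one factor for a more convenient, tail equivalent one appears in Lemma A.5 of Tang and Tsitsiashvili (2004) and in Hashorva and Weng (2014).

\section{Applications}

The results of this section are not used in the proofs of Theorems \ref{T1} and \ref{T2}.

\subsection{The exact condition on the scaling function}
The factorization \eqref{key} also shows that \eqref{I} cannot be weakened.

\begin{theorem}\label{T3}
Let $Y_1\in GMDA(a)$. Then $Y_1Y_2\in GMDA(a)$ for every positive rv $Y_2$ which is independent of $Y_1$ and has right endpoint 1, if and only if $a(\cdot)$ satisfies \eqref{I}.
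\end{theorem}

\begin{rem}
Theorem \ref{T3} concerns the given function $a(\cdot)$; it does not exclude that $X$ is attracted to the Gumbel law with another scaling function. Both of its cases occur. The function $a(u)=2+\sin\log(1+u)$ satisfies \eqref{I} without being regularly varying, whereas $a(u)=2+\sin\sqrt u$ violates \eqref{I}. For either choice $a'(u)\to0$, so $\oF_1(u)=\exp(-\int_0^u dx/a(x))$ satisfies \eqref{G}.
\end{rem}

\subsection{Scaling by a log-Weibullian factor}
When both factors are log-Weibullian, nothing beyond \eqref{LW} has to be known about $Y_2$ in order to transfer the Gumbel property from $Y_1$ to $X$.

\begin{corr}\label{C}
Suppose that \eqref{LW} holds for $i=1,2$ and that $Y_1\in GMDA(a)$ with $a(\cdot)$ satisfying \eqref{I}. Then $X\in GMDA(\widetilde a)$, where $\widetilde a(u)=c_u\,a(u/c_u)$.
\end{corr}

\section{Proofs}

We denote by $\PP_u$ and $\E_u$ the probability and the expectation conditional on $X>u$. Unless stated otherwise, limits are taken as $u\to\infty$, and ``$\xi_u\to1$ under $\PP_u$'' means that $\pu{|\xi_u-1|>\varepsilon}\to0$ for each $\varepsilon>0$. Like D\c{e}bicki et al.\ (2013), we use the textbook fact that a tail satisfying \eqref{G} is rapidly varying:
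\begin{equation}\label{rapid}
\oF_1(\lambda u)/\oF_1(u)\to0,\qquad\lambda>1.
\end{equation}
Indeed, $a(u)=o(u)$ for every scaling function in \eqref{G} (see Resnick (1987), Section 1.1), so for each fixed $t\ge0$ we eventually have $\oF_1(\lambda u)\le\oF_1(u+ta(u))$.

\prooftheo{T1}
We have to show that the law of $T_uR_u$ in \eqref{key} under $\PP_u$ converges to the unit exponential law. By independence, for $t\ge0$
\begin{equation}\label{exp}
\pu{T_u>t}=\frac{\E\,\oF_1(V_u+ta(V_u))}{\E\,\oF_1(V_u)}\to e^{-t}.
\end{equation}
The limit follows from \eqref{G}: since $V_u\ge u$, the quotient lies between the infimum and the supremum of $\oF_1(v+ta(v))/\oF_1(v)$ over $v\ge u$. Next, for $w\in(0,1)$ we have $\oF_2(w)>0$, and by \eqref{rapid}
\begin{equation}\label{conc}
\pu{Y_2\le w^2}\le\frac{\oF_1(u/w^2)}{\oF_1(u/w)\,\oF_2(w)}\to0.
\end{equation}
Thus $Y_2\to1$ under $\PP_u$, and by \eqref{I} also $R_u=Y_2\,a(u/Y_2)/a(u)\to1$ under $\PP_u$. Slutsky's lemma gives the claim. \QED

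\prooftheo{T2}
Let $f(y)=\kappa(y^{-p_1}/p_1+y^{p_2}/p_2)$, $y>0$. This function is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, with $f(1)=B$ and $f''(1)=\kappa(p_1+p_2)$. The definitions of $c_u$ and $\kappa$ give
\begin{equation}\label{f}
L_1(u/x)^{p_1}+L_2x^{p_2}=u^pf(x/c_u),\qquad u,x>0.
\end{equation}

\noindent{\it Ad (a).} By \eqref{LW} and \eqref{f} with $x=c_u$,
\begin{equation}\label{low}
\pk{X>u}\ge\oF_1(u/c_u)\oF_2(c_u)=\exp\bigl(-(B+o(1))u^p\bigr).
\end{equation}
Set $Z=L_1Y_1^{p_1}+L_2Y_2^{p_2}$. The two summands are independent with tails $e^{-(1+o(1))z}$ as $z\to\infty$, so $\E e^{\theta Z}<\infty$ for $\theta\in(0,1)$. On the event $X>u$ we have $Z>u^pf(Y_2/c_u)$ by \eqref{f}. Hence Markov's inequality yields
\begin{equation}\label{up}
\pk{X>u,\ f(Y_2/c_u)\ge b}\le e^{-\theta bu^p}\,\E e^{\theta Z},\qquad b\ge B,\quad\theta\in(0,1).
\end{equation}
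For $b=B$ the left-hand side equals $\pk{X>u}$. As $\theta$ can be arbitrarily close to 1, statement (a) follows.

For $b>B$, choose $\theta\in(B/b,1)$ and divide \eqref{up} by \eqref{low} to get $\pu{f(Y_2/c_u)\ge b}\to0$. Therefore, for every independent pair satisfying \eqref{LW},
\begin{equation}\label{conc2}
Y_2/c_u\to1\quad\text{under }\PP_u.
\end{equation}

\noindent{\it Ad (b).} Both \eqref{I} and \eqref{exact} are unaffected if $g_i$ is replaced by an asymptotically equivalent function, so we take $g_i(x)=\oF_i(x)\exp(L_ix^{p_i})$ for all $x>0$. By \eqref{I} there is $\delta>0$ such that, for large $x$, $g_i$ changes by a factor of at most 2 on $[x,(1+\delta)x]$. Hence $\log g_i(x)=O(\log x)$ and \eqref{LW} holds.

Let $W_1,W_2$ be independent of each other and of $(Y_1,Y_2)$, with $\pk{W_i>x}=\exp(-L_ix^{p_i})$, $x>0$. Define
\[
Q(u)=\frac{\pk{Y_1Y_2>u}}{g_1(u/c_u)\,\pk{W_1Y_2>u}},\qquad \xi_u=\frac{g_1(u/Y_2)}{g_1(u/c_u)}.
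\]
Conditioning on $Y_2$ gives the two identities
\[
Q(u)=\E\{\xi_u\mid W_1Y_2>u\},\qquad 1/Q(u)=\E\{1/\xi_u\mid Y_1Y_2>u\}.
\]
Relation \eqref{conc2} applies to both pairs $(W_1,Y_2)$ and $(Y_1,Y_2)$, so by \eqref{I} we have $\xi_u\to1$ in probability under either conditioning. If positive rvs tend to 1 in probability, then the lower limit of their means is at least 1. Thus $\liminf Q(u)\ge1$ and $\liminf 1/Q(u)\ge1$, that is, $Q(u)\to1$.

We apply this conclusion once more, to the pair $(Y_2,W_1)$ in place of $(Y_1,Y_2)$. Interchanging the indices turns $c_u$ into $u/c_u$, and so
\begin{equation}\label{swap}
\pk{X>u}\sim g_1(u/c_u)\pk{W_1Y_2>u}\sim g_1(u/c_u)g_2(c_u)\pk{W_1W_2>u}.
\end{equation}
Integrating against the density of $W_2/c_u$ and using \eqref{f}, we obtain
\[
\pk{W_1W_2>u}=\kappa u^p\int_0^\infty y^{p_2-1}e^{-u^pf(y)}\,dy\sim\kappa u^p\Bigl(\frac{2\pi}{u^pf''(1)}\Bigr)^{1/2}e^{-u^pf(1)}=Du^{p/2}e^{-Bu^p}.
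\]
The middle step is Laplace's classical formula (e.g., Olver (1974), Chapter 3). It applies because the integral converges for all $u>0$, and $f$ is smooth, decreasing on $(0,1]$ and increasing on $[1,\infty)$, with $f''(1)>0$. Together with \eqref{swap} this proves the first relation in \eqref{exact}. The second one is \eqref{f} with $x=c_u$. \QED

\prooftheo{T3}
Sufficiency is Theorem \ref{T1}. Suppose that \eqref{I} fails for $a(\cdot)$. Passing to a subsequence and interchanging the two arguments if necessary, we find $v_n>u_n\to\infty$ such that
\[
s_n:=u_n/v_n\to1,\qquad a(v_n)/a(u_n)\to c\in[0,\infty]\setminus\{1\}.
\]
By \eqref{rapid}, $\oF_1(u_n/s)=o(\oF_1(v_n))$ for each fixed $s\in(0,1)$. We can therefore select recursively a further subsequence, indexed by $k$, and weights $q_k>0$ as follows. Start with $q_1=1$ and any first term. Once $q_k$ and the $k$th term are chosen, put
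\[
m_k=q_k\oF_1(v_k),\qquad q_{k+1}=\frac{m_k}{2k},
\]
and take the next term so far out that $s_{k+1}>s_k$ and $\oF_1(u_{k+1}/s_k)\le q_{k+1}\oF_1(v_{k+1})/(k+1)$.

Since $q_{k+1}\le q_k/2$, we have $\sum_jq_j\le2$ and $\sum_{j>k}q_j\le m_k/k$. Let $Y_2$ take the value $s_k$ with probability proportional to $q_k$; its right endpoint is 1. For $k\ge2$
\[
\sum_{j\ne k}q_j\oF_1(u_k/s_j)\le2\oF_1(u_k/s_{k-1})+\sum_{j>k}q_j\le\frac{3m_k}{k},
\]
while the omitted term $j=k$ equals $m_k$. Hence $\PP_{u_k}\{Y_2=s_k\}\to1$, and on this event $R_{u_k}=s_ka(v_k)/a(u_k)\to c$. The proof of \eqref{exp} did not use \eqref{I}, so \eqref{key} gives
\[
\PP_{u_k}\{X>u_k+a(u_k)\}=\PP_{u_k}\{T_{u_k}R_{u_k}>1\}\to e^{-1/c},\qquad k\to\infty,
\]
where the limit is read as 0 for $c=0$ and as 1 for $c=\infty$. It differs from $e^{-1}$, and thus $X\notin GMDA(a)$. \QED

\proofkorr{C}
As in \eqref{key},
\[
\frac{X-u}{\widetilde a(u)}=T_u\cdot\frac{Y_2\,a(u/Y_2)}{c_u\,a(u/c_u)}.
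\]
The second factor tends to 1 under $\PP_u$ by \eqref{conc2} and \eqref{I}. By \eqref{conc2} we also have $V_u\to\infty$ in probability under $\PP_u$. Consequently, \eqref{G} and bounded convergence give, for $t\ge0$,
\[
\pu{T_u>t}=\E_u\biggl\{\frac{\oF_1(V_u+ta(V_u))}{\oF_1(V_u)}\biggr\}\to e^{-t},
\]
and Slutsky's lemma applies again. \QED

\end{document}
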